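# On the Convergence of Hyperparameter Estimators for Kernel-based Regularization Methods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu, Chen and Ljung (2017) found the almost sure limits of six hyperparameter estimators for kernel-based regularization: the empirical Bayes (EB) estimator, two Stein's unbiased risk estimators (SURE), and their Oracle counterparts. We give a short, self-contained proof of their theorem. Each criterion is, exactly, one of two fixed smooth functions of the kernel matrix and of a statistic whose dimension does not grow with the data length. All six limits then follow by passing to the limit in the inequality that defines a minimizer. One further inequality gives the six convergence rates. The rates need a nondegeneracy condition, which the original proof uses but the original statement omits. An example shows that they can fail without it.

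## 1 Introduction

Kernel-based regularization entered system identification with Pillonetto and De Nicolao (2010), and Chen et al. (2012) formulated it as regularized least squares for finite impulse response (FIR) models. Its user must choose a family of kernel matrices, and then a rule that selects one member from the data; see Pillonetto et al. (2014). This paper concerns the second choice.

In Aravkin et al. (2014), the EB rule was analyzed for diagonal kernel matrices. In Pillonetto and Chiuso (2015), it was compared with two SURE rules. In Mu et al. (2017), the limits of these three estimators and of their Oracle counterparts were obtained for general kernel families (Theorem 1 there), together with convergence rates (Theorem 2 there). Our numbering of those results, and our comments on their hypotheses, refer to the arXiv version.

The original proof first computes six pointwise limits. It then establishes uniform convergence term by term and invokes Theorem 8.2 of Ljung (1999). For the rates, it estimates gradients and Hessians in the same manner. The last two stages are written out for two of the six estimators.

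In Ju et al. (2020), the distance of two of the criteria from their limits was bounded explicitly, again term by term. In Ju et al. (2022), the asymptotic distribution of the EB estimator was derived. In Ju et al. (2025), the criteria were written as functions of the least squares (LS) estimate, and consistency was quoted from the earlier work. Related estimators are studied in Mu and Chen (2024) and Zhang et al. (2024); we have not compared our argument with the proofs in those two papers.

We ask three questions:

1. Can one argument cover all six estimators?
2. Can the term-by-term estimates be avoided?
3. Which hypothesis do the rates need?

The key is to regard everything that depends on the data length as an *argument* of a fixed function. The limiting criterion is then a value of that same function, so it need not be derived, and continuity replaces the uniform estimates. An Oracle differs from its data-based estimator in only one argument. The proof of convergence involves no estimate of any criterion, and the proof of the rates computes no gradient or Hessian.

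The ingredients are known. The matrix $S$ below and the basic identities for it are in Mu et al. (2017). The reduced forms of the EB and output SURE criteria are in Ju et al. (2020, (33) and (35)) and Ju et al. (2025, Remark 2). The limit argument is that of the maximum theorem (Berge, 1963), and the rate argument is the growth argument of Bonnans and Shapiro (2000, Proposition 4.32). Our contribution is the common form of the six criteria and the resulting proof. Every step is proved here, and none of these results is assumed.

Sections 2 and 3 fix the model and the estimators. Section 4 gives the common form, and Section 5 states the two theorems. Section 6 contains two examples, and Section 7 concludes. The proofs are in Appendix A, and one technical lemma is in Appendix B.

## 2 Regularized Least Squares for FIR Model Estimation

Consider the FIR model $y(t)=\phi(t)^\top\theta_0+v(t)$, $t=1,\dots,N$, with $\phi(t)=[u(t-1),\dots,u(t-n)]^\top$. In matrix form,

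$$Y=\Phi\theta_0+V. \tag{1}$$

The noise is white: the $v(t)$ are uncorrelated, with mean zero and variance $\sigma^2>0$. The input is deterministic. A random input independent of the noise is also allowed, and expectations are then conditional on the input.

Put $\Sigma_N=\Phi^\top\Phi/N$. When $\Sigma_N$ is invertible, the LS estimate and its covariance matrix are

$$\hat\theta=(\Phi^\top\Phi)^{-1}\Phi^\top Y,\qquad C_N=\sigma^2(\Phi^\top\Phi)^{-1}=\frac{\sigma^2}{N}\Sigma_N^{-1}, \tag{2}$$

and $E\hat\theta=\theta_0$. For a kernel matrix $P$, the regularized estimate is

$$\hat\theta^{\rm R}=P\Phi^\top Q^{-1}Y,\qquad Q=\Phi P\Phi^\top+\sigma^2I_N. \tag{3}$$

Its mean square errors for the impulse response and for the output are

$${\rm MSEg}(P)=E\|\hat\theta^{\rm R}-\theta_0\|^2,\qquad {\rm MSEy}(P)=E\|\Phi(\hat\theta^{\rm R}-\theta_0)\|^2+N\sigma^2. \tag{4}$$

All norms are Euclidean (Frobenius for matrices), and $d(\eta,D)$ is the distance from a point $\eta$ to a set $D$.

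## 3 Kernel Matrix and Hyperparameter Estimation

### 3.1 The kernel family

**Assumption 1.** The set $\Omega\subset\mathbb R^p$ is compact, the map $\eta\mapsto P(\eta)$ is continuous on $\Omega$, and each $P(\eta)$ is symmetric and positive definite.

Compactness and positive definiteness are hypotheses of Mu et al. (2017). Continuity is implicit there, since $P(\eta)$ is differentiated.

### 3.2 The six estimators

With $R=\Phi^\top\Phi+\sigma^2P^{-1}$, the data-based criteria are

$$\begin{aligned}
\mathscr F_{\rm Sg}(P)&=\|\hat\theta-\hat\theta^{\rm R}\|^2+\sigma^2\operatorname{Tr}\big(2R^{-1}-(\Phi^\top\Phi)^{-1}\big),\\
\mathscr F_{\rm Sy}(P)&=\|Y-\Phi\hat\theta^{\rm R}\|^2+2\sigma^2\operatorname{Tr}(\Phi P\Phi^\top Q^{-1}),\\
\mathscr F_{\rm EB}(P)&=Y^\top Q^{-1}Y+\log\det Q.
\end{aligned}\tag{5}$$

Let $\hat\eta_{\rm Sg},\hat\eta_{\rm Sy},\hat\eta_{\rm EB}$ be any measurable minimizers over $\Omega$ of these criteria at $P=P(\eta)$. The Oracle estimators $\hat\eta_{\rm MSEg},\hat\eta_{\rm MSEy},\hat\eta_{\rm EEB}$ minimize their expectations. For the first two Oracles, this is equivalent to minimizing the errors (4), as verified in Appendix A.1.

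## 4 The Estimators in the Finite Data Case

Let $x=(C,Z,A)$ be a triple of symmetric $n\times n$ matrices, and write $S=P+C$. Define

$$\begin{aligned}
f_{\rm S}(P,x)&=\operatorname{Tr}(AS^{-1}ZS^{-1})-2\operatorname{Tr}(AS^{-1}),\\
f_{\rm B}(P,x)&=\operatorname{Tr}(ZS^{-1})+\log\det S.
\end{aligned}\tag{6}$$

Both functions are smooth on the open set where $S\succ0$, and neither involves $N$.

**Proposition 1.** *Let $\Sigma_N$ be invertible. Up to a positive factor and an additive term, both independent of $P$, each of the six criteria equals $f(P,x_N)$, where $x_N=(C_N,Z_N,A_N)$ and*

| Data-based: $Z_N=\hat\theta\hat\theta^\top$ | Oracle: $Z_N=\theta_0\theta_0^\top+C_N$ | $f$ | $A_N$ |
|---|---|---|---|
| Sg | MSEg | $f_{\rm S}$ | $\sigma^4\Sigma_N^{-2}$ |
| Sy | MSEy | $f_{\rm S}$ | $\sigma^4\Sigma_N^{-1}$ |
| EB | EEB | $f_{\rm B}$ | $0$ |

**Remark 1.** For the Gaussian law $\mathscr N(0,S)$, the function $f_{\rm B}$ is essentially the logarithmic score, and $f_{\rm S}$ is a weighted version of the score of Hyvärinen (2005). The link between SURE and that score is known; see Ehm (2011) and Ghosh et al. (2025).

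## 5 The Estimators in the Infinite Data Case

For $\Sigma\succ0$, the limit functions of Mu et al. (2017) are

$$\begin{aligned}
W_{\rm g}(\eta)&=\sigma^4\theta_0^\top P^{-1}\Sigma^{-2}P^{-1}\theta_0-2\sigma^4\operatorname{Tr}(\Sigma^{-2}P^{-1}),\\
W_{\rm y}(\eta)&=\sigma^4\theta_0^\top P^{-1}\Sigma^{-1}P^{-1}\theta_0-2\sigma^4\operatorname{Tr}(\Sigma^{-1}P^{-1}),\\
W_{\rm B}(\eta)&=\theta_0^\top P^{-1}\theta_0+\log\det P,
\end{aligned}\tag{7}$$

where $P=P(\eta)$. Let $D_{\rm g},D_{\rm y},D_{\rm B}$ be their sets of minimizers over $\Omega$. Convergence to a set means that the distance to it tends to zero.

The functions (7) belong to the family (6). Indeed, for each row of the table, the corresponding limit function is

$$W(\eta)=f(P(\eta),x_*),\qquad x_*=(0,\ \theta_0\theta_0^\top,\ A_*), \tag{8}$$

with $A_*=\sigma^4\Sigma^{-2}$, $\sigma^4\Sigma^{-1}$ and $0$, respectively.

**Theorem 1.** *Let Assumption 1 hold, and let $\Sigma_N\to\Sigma\succ0$ almost surely. Then, almost surely,*

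$$\hat\eta_{\rm Sg},\ \hat\eta_{\rm MSEg}\to D_{\rm g},\qquad \hat\eta_{\rm Sy},\ \hat\eta_{\rm MSEy}\to D_{\rm y},\qquad \hat\eta_{\rm EB},\ \hat\eta_{\rm EEB}\to D_{\rm B}. \tag{9}$$

*Suppose also that $P$ is continuously differentiable on $\Omega$, and write $\partial_i=\partial/\partial\eta_i$. Then each point of $D_{\rm g}$, $D_{\rm y}$ or $D_{\rm B}$ that is interior to $\Omega$ solves, respectively,*

$$\begin{aligned}
\operatorname{Tr}\big(P^{-1}\Sigma^{-2}P^{-1}(P-\theta_0\theta_0^\top)P^{-1}\partial_iP\big)&=0,\\
\operatorname{Tr}\big(P^{-1}\Sigma^{-1}P^{-1}(P-\theta_0\theta_0^\top)P^{-1}\partial_iP\big)&=0,\\
\operatorname{Tr}\big(P^{-1}(P-\theta_0\theta_0^\top)P^{-1}\partial_iP\big)&=0,
\end{aligned}\qquad i=1,\dots,p. \tag{10}$$

*Almost surely, so does every limit point of the corresponding estimates when these are interior, even if the limit point is on the boundary.*

**Remark 2.** This is Theorem 1 of Mu et al. (2017). That paper also assumes interior estimates and discrete limit sets, and neither is needed for (9). With interior estimates, all the limits solve (10). A boundary minimizer that the estimates do not approach need not solve (10); see Example 2.

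**Remark 3.** The usual kernels become singular on the boundary of their natural domains. The proof uses positive definiteness only near the two points being compared. So for such a family it still shows that every limit point with $P\succ0$ minimizes $W$ among the points with $P\succ0$.

For the rates, let $W$ and $D$ be the limit function and limit set of the estimator under consideration.

**Assumption 2.** There are constants $\gamma,\ell>0$ such that, for all $\eta\in\Omega$ and $\eta^*\in D$,

$$W(\eta)-W(\eta^*)\ge\gamma\,d(\eta,D)^2,\qquad \|P(\eta)-P(\eta^*)\|\le\ell\,\|\eta-\eta^*\|.$$

**Remark 4.** The original proof of the rates uses that $P$ is twice continuously differentiable, and that $W$ has zero gradient and positive definite Hessian at the points of $D$. These conditions imply Assumption 2. They make each point of the compact set $D$ isolated, so $D$ is finite. Taylor's formula gives both inequalities near each point of $D$, and compactness extends them to $\Omega$.

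The original proof infers positive definiteness of the Hessian from the discreteness of $D$. That inference is not valid, and Example 1 shows that discreteness alone does not give the rates.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\|\Sigma_N-\Sigma\|=O_p(\delta_N)$, where $\Sigma\succ0$ and $\delta_N\to0$. Put $\varpi_N=\max(\delta_N,N^{-1})$ and $\mu_N=\max(\delta_N,N^{-1/2})$. Then*

$$\begin{aligned}
d(\hat\eta_{\rm MSEg},D_{\rm g})&=O_p(\varpi_N),& d(\hat\eta_{\rm Sg},D_{\rm g})&=O_p(\mu_N),\\
d(\hat\eta_{\rm MSEy},D_{\rm y})&=O_p(\varpi_N),& d(\hat\eta_{\rm Sy},D_{\rm y})&=O_p(\mu_N),\\
d(\hat\eta_{\rm EEB},D_{\rm B})&=O_p(N^{-1}),& d(\hat\eta_{\rm EB},D_{\rm B})&=O_p(N^{-1/2}).
\end{aligned}\tag{11}$$

These are the rates in Theorem 2 of Mu et al. (2017), and they can be read off the table. The term $\delta_N$ comes from $A_N$, which EB and EEB do not use. The term $N^{-1/2}$ comes from $\hat\theta$, which the Oracles do not use.

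## 6 Examples

Take $n=1$, $u\equiv1$, $\theta_0=10$, and independent $v(t)=\pm1$ with equal probabilities. Then $\Sigma_N=\Sigma=1$, $C_N=1/N$ and $\hat\theta\in[9,11]$. For scalars and $A>0$, the derivatives of both functions (6) with respect to $S$ have the sign of $S-Z$.

**Example 1 (isolated minimizers do not give the rates).** Let $P(\eta)=100+\eta^3$ on $\Omega=[-3,3]$. All three limit sets equal $\{0\}$, and all three Oracle estimates equal $0$. The three data-based estimates coincide and satisfy

$$\hat\eta^{\,3}=\hat\theta^2-100-1/N\in[-20,21].$$

Thus all estimates are interior, and the stated hypotheses of Theorem 2 of Mu et al. (2017) hold with $\delta_N=1/N$. However, $\sqrt N\,\hat\eta^{\,3}$ converges in distribution to $\mathscr N(0,400)$. So $\hat\eta$ has exact order $N^{-1/6}$ and is not $O_p(N^{-1/2})$.

**Example 2 (a boundary minimizer need not be a root).** Let $P(\eta)=200+\eta^2(1-\eta)$ on $\Omega=[-1,1]$. Here $S>Z$ always, so every criterion and every limit function has the minimizers $\{0,1\}$. The interior point $0$ can serve as the estimate for all $N$. The point $1$ does not solve (10), since $P(1)\ne\theta_0^2$ and $P'(1)=-1$.

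## 7 Conclusions

The large-sample behavior of the six estimators rests on three facts:

- The six criteria and their three limits are values of two smooth functions.
- Continuity of these functions gives the almost sure limits.
- Under quadratic growth, the error of each estimator is at most a constant times the error of its statistic $x_N$, once the latter is small. This gives the rates.

## Appendix A

### A.1 Proof of Proposition 1

Write $G=\Phi^\top\Phi$, $C=C_N$, $S=P+C$ and $e=Y-\Phi\hat\theta$, so that $\Phi^\top e=0$. By (3), we have $Q\Phi=\Phi SG$, and $Q$ acts as $\sigma^2I$ on $\ker\Phi^\top$. Hence

$$\det Q=\sigma^{2(N-n)}\det G\,\det S,\qquad Q^{-1}\Phi=\Phi G^{-1}S^{-1},\qquad Q^{-1}e=e/\sigma^2.$$

Since $Y=\Phi\hat\theta+e$ and $PS^{-1}=I-CS^{-1}$, it follows that

$$\begin{aligned}
Y^\top Q^{-1}Y&=\hat\theta^\top S^{-1}\hat\theta+\|e\|^2/\sigma^2,\\
\hat\theta^{\rm R}&=\hat\theta-CS^{-1}\hat\theta,\\
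\operatorname{Tr}(\Phi P\Phi^\top Q^{-1})&=n-\operatorname{Tr}(CS^{-1}).
\end{aligned}$$

Also $\sigma^2R^{-1}=(C^{-1}+P^{-1})^{-1}=PS^{-1}C=C-CS^{-1}C$. Substitute these into (5), and let $\doteq$ denote equality up to terms independent of $P$:

$$\begin{aligned}
\mathscr F_{\rm Sg}&\doteq\|CS^{-1}\hat\theta\|^2-2\operatorname{Tr}(C^2S^{-1}),\\
\mathscr F_{\rm Sy}&\doteq\|\Phi CS^{-1}\hat\theta\|^2-2\sigma^2\operatorname{Tr}(CS^{-1}),\\
\mathscr F_{\rm EB}&\doteq\hat\theta^\top S^{-1}\hat\theta+\log\det S.
\end{aligned}$$

Now $C^2=\sigma^4\Sigma_N^{-2}/N^2$ and $CGC=\sigma^2C=\sigma^4\Sigma_N^{-1}/N$. So the three right-hand sides are $N^{-2}f_{\rm S}$, $N^{-1}f_{\rm S}$ and $f_{\rm B}$, with the arguments in the table.

Both functions are affine in $Z$. Taking expectations therefore replaces $\hat\theta\hat\theta^\top$ by $\bar Z=\theta_0\theta_0^\top+C$, which gives the Oracle column. ∎

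To see that the first two Oracles also minimize (4), use $\hat\theta^{\rm R}-\theta_0=(\hat\theta-\theta_0)-CS^{-1}\hat\theta$ and $E[\hat\theta(\hat\theta-\theta_0)^\top]=C$. For $B=I$ or $B=G$, these give

$$E\big[(\hat\theta^{\rm R}-\theta_0)^\top B(\hat\theta^{\rm R}-\theta_0)\big]=\operatorname{Tr}(BC)+f_{\rm S}\big(P,(C,\bar Z,CBC)\big).$$

### A.2 Proof of Theorem 1

Let $\hat\eta_N$ be any of the six estimators, with its $f$, $x_N$, $x_*$, $W$ and $D$. By Lemma B1, almost every sample path satisfies $\Sigma_N\to\Sigma$ and $\hat\theta\to\theta_0$, and hence $x_N\to x_*$. Fix such a path.

By Proposition 1, for all large $N$,

$$f(P(\hat\eta_N),x_N)\le f(P(\eta),x_N)\qquad\text{for all }\eta\in\Omega. \tag{A.1}$$

If $\hat\eta_N\to\bar\eta$ along a subsequence, then continuity and (8) turn (A.1) into $W(\bar\eta)\le W(\eta)$. So every limit point lies in $D$. Since $\Omega$ is compact, this proves (9).

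For (10), the rules $\partial_iS^{-1}=-S^{-1}(\partial_iP)S^{-1}$ and $\partial_i\log\det S=\operatorname{Tr}(S^{-1}\partial_iP)$, with the symmetry of all the matrices, give

$$\begin{aligned}
\partial_if_{\rm S}&=2\operatorname{Tr}\big(S^{-1}AS^{-1}(S-Z)S^{-1}\partial_iP\big),\\
\partial_if_{\rm B}&=\operatorname{Tr}\big(S^{-1}(S-Z)S^{-1}\partial_iP\big).
\end{aligned}$$

At $x=x_*$, these are positive multiples of the left-hand sides of (10), and they vanish at interior minimizers of $W$. They also vanish at $(\hat\eta_N,x_N)$ whenever $\hat\eta_N$ is interior. By continuity, they then vanish at $(\bar\eta,x_*)$. ∎

### A.3 Proof of Theorem 2

Keep the notation of A.2. Choose $0<a<b$ such that the set $\mathcal P=\{P:aI\preceq P\preceq bI\}$ contains $P(\Omega)$, and let $\mathcal X=\{x:\|x-x_*\|\le a/2\}$. On the compact convex set $\mathcal P\times\mathcal X$ we have $S\succeq(a/2)I$. So the second derivative of $f$ is bounded there by some constant $M$.

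Let $P,P'\in\mathcal P$ and $x\in\mathcal X$. Integrating $\partial_s\partial_t f\big(P'+s(P-P'),\,x_*+t(x-x_*)\big)$ over the unit square gives

$$f(P,x_*)-f(P',x_*)\le f(P,x)-f(P',x)+M\|P-P'\|\,\|x-x_*\|. \tag{A.2}$$

Suppose that $x_N\in\mathcal X$. Let $\eta^*$ be a point of $D$ nearest to $\hat\eta_N$, and put $d=\|\hat\eta_N-\eta^*\|$. Apply (A.2) with $P=P(\hat\eta_N)$, $P'=P(\eta^*)$ and $x=x_N$. By (A.1), the difference on the right is nonpositive. Assumption 2 then yields

$$\gamma d^2\le W(\hat\eta_N)-W(\eta^*)\le M\ell\,d\,\|x_N-x_*\|,$$

and therefore

$$d(\hat\eta_N,D)\le\frac{M\ell}{\gamma}\,\|x_N-x_*\|. \tag{A.3}$$

It remains to bound the three components of $x_N-x_*$. With probability tending to one, $\Sigma_N$ lies in a small ball about $\Sigma$ on which inversion is Lipschitz. Hence:

- $C_N=O_p(N^{-1})$.
- $A_N-A_*$ is $O_p(\delta_N)$ in the first two rows of the table, and zero in the third.
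- $Z_N-\theta_0\theta_0^\top=C_N$ for the Oracles. For the other three estimators it is $O_p(N^{-1/2})$, by Markov's inequality and $E\|\hat\theta-\theta_0\|^2=\operatorname{Tr}C_N$.

In particular, $x_N\in\mathcal X$ with probability tending to one, and (A.3) gives (11). ∎

## Appendix B

The following standard fact is used without proof in Mu et al. (2017). We prove it because the noise is only assumed to be uncorrelated. The argument is Rajchman's method of passing to the squares (see Chung, 2001, Section 5.1).

**Lemma B1.** *If $\Sigma_N\to\Sigma\succ0$ almost surely, then $\hat\theta\to\theta_0$ almost surely.*

*Proof.* By conditioning, we may take the input to be deterministic. Let $m_N=\sum_{t\le N}\phi(t)v(t)$, so that $\hat\theta-\theta_0=\Sigma_N^{-1}m_N/N$. Let $b_k=\sum_{t\le k^2}\|\phi(t)\|^2$, which is $O(k^2)$.

For $k^2\le N<(k+1)^2$, the Cauchy–Schwarz inequality gives $\|m_N\|^2\le2X_k$, where

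$$X_k=\|m_{k^2}\|^2+(b_{k+1}-b_k)\sum_{k^2<t\le(k+1)^2}v(t)^2.$$

Since the noise is white, $EX_k=\sigma^2\big[b_k+(2k+1)(b_{k+1}-b_k)\big]$. The series $\sum_k k^{-4}b_k$ converges, and so does $\sum_k k^{-3}(b_{k+1}-b_k)$, by summation by parts. Thus $\sum_k k^{-4}X_k$ has finite expectation, and its terms tend to zero almost surely. Hence $m_N/N\to0$ almost surely. ∎

## References

Aravkin, A., Burke, J. V., Chiuso, A., and Pillonetto, G. (2014). Convex vs non-convex estimators for regression and sparse estimation: the mean squared error properties of ARD and GLasso. *Journal of Machine Learning Research*, 15, 217–252.

Berge, C. (1963). *Topological Spaces*. Oliver and Boyd.

Bonnans, J. F., and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Chen, T., Ohlsson, H., and Ljung, L. (2012). On the estimation of transfer functions, regularizations and Gaussian processes – Revisited. *Automatica*, 48, 1525–1535.

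Chung, K. L. (2001). *A Course in Probability Theory*, 3rd ed. Academic Press.

Ehm, W. (2011). Unbiased risk estimation and scoring rules. arXiv:1105.2165.

Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 695–709.

Ju, Y., Chen, T., Mu, B., and Ljung, L. (2020). Supplementary material for CDC submission No. 1461. arXiv:2003.13435.

Ju, Y., Mu, B., Ljung, L., and Chen, T. (2022). Asymptotic theory for regularized system identification Part I: Empirical Bayes hyper-parameter estimator. arXiv:2209.12231.

Ju, Y., Wahlberg, B., and Hjalmarsson, H. (2025). Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863.

Ljung, L. (1999). *System Identification: Theory for the User*, 2nd ed. Prentice Hall.

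Mu, B., and Chen, T. (2024). On asymptotic optimality of cross-validation estimators for kernel-based regularized system identification. *IEEE Transactions on Automatic Control*, 69(7), 4352–4367.

Mu, B., Chen, T., and Ljung, L. (2017). On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. arXiv:1707.00407. Published in *Automatica*, 94 (2018), 381–395.

Pillonetto, G., and Chiuso, A. (2015). Tuning complexity in regularized kernel-based regression and linear system identification: The robustness of the marginal likelihood estimator. *Automatica*, 58, 106–117.

Pillonetto, G., and De Nicolao, G. (2010). A new kernel-based approach for linear system identification. *Automatica*, 46, 81–93.

Pillonetto, G., Dinuzzo, F., Chen, T., De Nicolao, G., and Ljung, L. (2014). Kernel methods in system identification, machine learning and function estimation: A survey. *Automatica*, 50, 657–682.

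Zhang, M., Chen, T., and Mu, B. (2024). A family of hyperparameter estimators linking EB and SURE for kernel-based regularization methods. *IEEE Transactions on Automatic Control*, 69(12), 8674–8689.
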